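\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
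\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_w}

\title{\textbf{Minimax Label Recovery Under Drift,\\ Delay, Censoring, and Corruption}\\
\vspace{0.25em}
\large The Information Floor Is Attainable, up to Logarithms, in Every Convex Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fraud model scores today's transactions. It is trained on older ones whose
labels were censored, delayed, and corrupted, and the fraud pattern has moved in
the meantime. We determine, within a factor $\log n$, the smallest root mean
squared error that any method can guarantee in this situation. The result covers
every convex model for the fraud probability and its drift, provided that the
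probability stays within a fixed factor of a baseline. It covers every known
observation pipeline, including pipelines with outcome-dependent delay and
segments that are never labeled.

The answer is a local entropy number, and the pipeline enters it through one
weight function. For symmetric models the result holds in every norm, its
logarithmic factor cannot be improved, and a convex program on weighted
pseudo-labels attains the upper bound. The classical theories for arbitrary
convex models need either a scalar target or a loss that matches the information
metric of the data. We need neither.

We also prove a general theorem for decisions. In any convex statistical model,
with any loss that is affine in the parameter, Shannon's rate--distortion lower
bound on minimax regret is attained up to logarithmic factors in sample size and
regret. This covers unknown feature distributions and nonignorable reporting
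within sensitivity bounds. As applications we obtain explicit rates under drift
and the cost of waiting for labels to mature.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From an efficient average to an optimal model}

Dhama \cite{dhama2026} describes fraud labels as the output of three selection
gates (authorization, reporting, and maturity) followed by a corruption channel.
His sequential triply robust estimator (STR) corrects for all four. The aim of
that work is to show that the information environment imposes a floor on error
and that label recovery can reach the floor.

The optimality result there concerns one number, the average fraud rate of a
stationary population in which every transaction has a chance of being labeled.
For the fraud \emph{function}, which is what a network deploys, the paper gives
consistency. For drift it gives an approximate error decomposition and a
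recommended training delay. The main question therefore remains:
\begin{quote}
\emph{Given a model for fraud and its drift, and given a pipeline, how accurately
can the current fraud function be learned?}
\end{quote}
We answer it for convex models.

\subsection{Why the standard theory does not apply}

\begin{example}[The labels are not where the loss is]
\label{ex:intro}
A network has domestic traffic whose disputes arrive in days, cross-border
traffic whose disputes take months, and a merchant category that it always
declines. It wants the fraud probability for all three groups today. None of
today's transactions has a label. Older cohorts have more labels but describe an
older fraud pattern. The declined category can be reached only through structure
that it shares with the other two groups.
\end{example}

Two distances between fraud functions matter here. One measures how well the
reports distinguish them. The other measures the cost of confusing them. In
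Example~\ref{ex:intro} the first gives no weight to the cohort on which the
second is computed.

There are two classical ways to find the minimax risk of an arbitrary convex
model. The entropy method of Le~Cam and Birg\'e \cite{lecam1973,birge1983} needs
the two distances to be comparable. The modulus of continuity of Donoho and Liu
\cite{donoholiu1991} lets them differ, but needs a scalar target. Learning a
function from stale and censored labels meets neither requirement.

\subsection{Main idea}

Take all fraud functions within about $k$ units of sample information of a given
one. Cover this set with about $2^k$ balls in the \emph{loss} norm, and let
$\delta_n(k)$ be the radius needed. Fano's inequality shows that the error is at
least of order $\max_k\delta_n(k)$. We show that this floor is attained:
\begin{equation}
\label{eq:headline}
\boxed{\;c\max_k\delta_n(k)\;\le\;\text{minimax error}\;\le\;
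C\log n\,\max_k\delta_n(k).\;}
\end{equation}

The upper bounds alternate between compressing and averaging. Suppose that a good
answer can be described in $k$ bits. Replace the unknown function by its
conditional mean given that description. By convexity this mean lies in the model.
The reports can carry only about $k$ bits about it, so a cover at that
information level describes it again in $k/2$ bits, at a cost of order the floor.
After logarithmically many rounds nothing is left to describe.

\subsection{Contributions}

\paragraph{1. The minimax risk of label recovery.}
We prove \eqref{eq:headline} for every convex model and Hilbert norm, and for
every symmetric convex model and arbitrary norm (Theorem~\ref{thm:main}). In the
symmetric case we find the exact order of the worst possible gap between the floor
and the risk (Proposition~\ref{prop:sharp}).

\paragraph{2. An estimator built on pseudo-labels.}
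For symmetric models, matching finitely many weighted moments of the
pseudo-labels attains the upper bound. STR pseudo-labels with estimated
propensities can be used (Theorem~\ref{thm:estimator},
Proposition~\ref{prop:str}).

\paragraph{3. Attainability for general decisions.}
The rate--distortion bound, which involves the information in a single
observation, determines minimax regret in every convex model up to logarithms
(Theorem~\ref{thm:shannon}). Censoring, delay, and corruption are therefore
interchangeable at an explicit rate (Corollary~\ref{cor:exchange}).

\paragraph{4. Drift and training delay.}
We reduce learning under drift to a static entropy calculation, for every
feature-dependent maturity function. We then compute rates and the cost of
waiting (Section~\ref{sec:drift}).

\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states
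the main theorem. Sections~\ref{sec:estimator} and~\ref{sec:theory} treat
symmetric models and the lower bound. Section~\ref{sec:general} treats general
convex models. Section~\ref{sec:drift} applies the results to drift, and
Section~\ref{sec:discussion} discusses their limits.

\section{Related Work}
\label{sec:related}

\paragraph{Label recovery and double robustness.}
The pipeline and the pseudo-labels come from \cite{dhama2026}, which builds on
augmented inverse-propensity weighting \cite{robins1994} and label-noise
correction \cite{natarajan2013}. Debiased machine learning
\cite{chernozhukov2018,gu2026} studies how nuisance errors affect a
low-dimensional target. Our question is different, and arises even when the
pipeline is known.

\paragraph{Drift and delayed feedback.}
Learning under drift with immediate labels is studied in
\cite{barvelong1997,mazzetto2023}. Chapelle \cite{chapelle2014} models delayed
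positive labels. Gaikwad \cite{gaikwad2026} studies PAC learning with delayed and
censored labels, and Yin et al.\ \cite{yin2026} study maturity corrections for
drifting cohorts. We know of no earlier minimax characterization that allows an
arbitrary convex class together with an arbitrary feature-dependent maturity
function.

\paragraph{Minimax theory for convex models.}
Entropy determines the risk when the loss is comparable to the information metric
\cite{lecam1973,birge1983,yangbarron1999,neykov2023}. A modulus of continuity
determines it for scalar linear targets \cite{donoholiu1991,jn2009}. For vector
targets observed indirectly, near-optimal methods are known for structured sets
such as ellipsoids and spectratopes \cite{jn2018,pathak2024}. Our estimator is a
smooth relative of the polyhedral estimates of Juditsky and Nemirovski
\cite{jn2020}. What is new is that suitable test functions exist for every
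symmetric convex set and every norm.

\paragraph{Information-theoretic bounds.}
Both of our lower bounds are classical; see \cite{polyanskiywu2025}. Our
contribution is their attainability. Chen et al.\ \cite{chen2024} treat convex
classes in the broader interactive setting. Their upper and lower bounds differ
by the logarithm of a fractional covering number, which can be a power of $n$ in
nonparametric problems.

\paragraph{Borrowed techniques.}
Averaging the parameter given a good action is due to Russo and Van~Roy
\cite{russovanroy2016}, and compressing that action appears in \cite{dong2018}.
Using the chain rule to find a time at which a new observation is uninformative
is the device behind correlation rounding \cite{raghavendratan2012}. Bounding a
conditional mean by an entropy is related to \cite{russozou2016,asadi2018}. We
combine these ideas in an iteration that returns to the model after every
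compression.

\section{Problem Formulation}
\label{sec:model}

Logarithms and entropies are natural unless marked otherwise. The letters $c$ and
$C$ denote positive absolute constants.

\subsection{Latent fraud and observed reports}

A transaction has a context $S$ with law $\mu$ on a standard Borel space. The
context includes its features, issuer, and age. The latent fraud indicator
satisfies
\[
\Prob(Y^*=1\mid S=s)=\pi(s)\{1+g(s)\},
\]
where $\pi(s)\in(0,1/2]$ is a known baseline and $g$ is unknown.

\begin{assumption}[Convex model]
\label{ass:convex}
The function $g$ belongs to a convex set $\cG$ of measurable functions with
values in $[-1/2,1/2]$.
\end{assumption}

We call $\cG$ \emph{symmetric} if $\cG=-\cG$. Smoothness balls, linear and
additive models, and norm-bounded ensembles are symmetric. So are bounds on drift
in any seminorm, and intersections of all of these. Monotonicity constraints are
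convex but not symmetric.

The \emph{pipeline} is a pair of Markov kernels $W_0,W_1$. If $Y^*=y$, the network
receives a report $R\sim W_y(\cdot\mid S)$. The report may be empty, or may contain
a noisy label and an arrival time. We observe $n$ independent copies of $Z=(S,R)$
and write $P_g$ for the law of one copy. Unless stated otherwise, $\mu$ and the
pipeline are known. We assume neither positivity nor ignorability.

\subsection{The information weight}

\begin{definition}[Score and weight]
For each context $s$, let $Q=\pi W_1+(1-\pi)W_0$ and
\[
\xi=\pi\,\frac{d(W_1-W_0)}{dQ},\qquad w(s)=\int\xi(s,r)^2\,Q(dr\mid s).
\]
Write $\ip{u}{v}=\int uv\,w\,d\mu$, and let $\|\cdot\|_w$ be the associated
seminorm.
\end{definition}

\begin{lemma}[Information geometry]
\label{lem:kl}
We have $|\xi|\le1$, $w\le1$, $\E_g[\xi\mid S]=wg$, and
$\E_g[\xi^2\mid S]\le\frac32w$. For $g,g'\in\cG$,
\begin{equation}
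\label{eq:kl}
\tfrac16\|g-g'\|_w^2\le\KL(P_g\,\|\,P_{g'})\le2\|g-g'\|_w^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both $\pi W_1$ and $\pi W_0$ are at most $Q$, so $|\xi|\le1$. Also
$\int\xi\,dQ=0$. Given $S$, the report has density $1+g\xi\in[1/2,3/2]$ with
respect to $Q$. This gives the two moment statements. Bound $\KL$ above by
$\int(p-p')^2/p'$ and below by $\int(p-p')^2/(\sqrt p+\sqrt{p'})^2$ to get
\eqref{eq:kl}.
\end{proof}

\begin{example}[Three gates and corruption]
\label{ex:gates}
Take the pipeline of \cite{dhama2026} with gates that are ignorable given $S$. A
label $\widetilde Y$ is seen ($O=1$) with probability $q=e_0r_0p_0$, the product of
the authorization, reporting, and maturity propensities. Its false-positive and
false-negative rates are $\varepsilon_{01}$ and $\varepsilon_{10}$. Put
$\kappa=1-\varepsilon_{01}-\varepsilon_{10}>0$ and
$\widetilde\pi=\varepsilon_{01}+\kappa\pi$. Then
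\begin{equation}
\label{eq:gates}
\xi=\frac{O\,\pi\kappa\,(\widetilde Y-\widetilde\pi)}
{\widetilde\pi(1-\widetilde\pi)},
\qquad
w=q\,w_*,
\qquad
w_*=\frac{\pi^2\kappa^2}{\widetilde\pi(1-\widetilde\pi)}\le1 .
\end{equation}
Corruption acts through $\widetilde\pi$ as well as through $\kappa^2$. The expanded
variance formula in \cite{dhama2026} omits the first effect, which is large when
fraud is rare. At $\pi=0.01$ and $\varepsilon_{01}=\varepsilon_{10}=0.05$,
corruption multiplies $w$ by $0.14$, whereas $\kappa^2=0.81$.
\end{example}

\begin{example}[Only fraud is reported]
Suppose that a fraud has produced a chargeback by training time with probability
$q(s)$, and that a legitimate transaction never does. This mechanism is not
ignorable. Its weight is $w=\pi q/(1-\pi q)$.
\end{example}

\subsection{Targets and the recovery profile}

The target is $\psi(g)$, where $\psi$ is a linear map into a Banach space
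$(\B,\|\cdot\|)$. It may be the current fraud function in $L^2$ or $L^\infty$, a
vector of portfolio fraud rates, or a single rate. We assume that $\psi(\cG)$ is
totally bounded and has more than one point. The minimax error is
\[
\cR_n=\inf_{\widehat\psi}\ \sup_{g\in\cG}\
\bigl(\E_g\|\widehat\psi-\psi(g)\|^2\bigr)^{1/2}.
\]

\begin{definition}[Recovery profile]
For an integer $k\ge1$ and a set $V\subseteq\B$, let $\ent_k(V)$ be the infimum of
the radii $\epsilon$ such that $2^{k-1}$ closed balls of radius $\epsilon$ cover
$V$. Define
\[
\cG_n(g_0,k)=\{g\in\cG:\ n\|g-g_0\|_w^2\le k\},
\]
\[
\delta_n(k)=\sup_{g_0\in\cG}\ent_k\bigl(\psi(\cG_n(g_0,k))\bigr),
\qquad
\delta_n=\sup_{k\ge1}\delta_n(k).
\]
For symmetric $\cG$, also put $\rad_n(k)=\sup\{\|\psi(u)\|:u\in\cG_n(0,k)\}$.
\end{definition}

If $A\ge1$ and $g\in\cG_n(g_0,A^2k)$, then $g_0+(g-g_0)/A\in\cG_n(g_0,k)$. Hence
\begin{equation}
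\label{eq:scale}
\ent_k\bigl(\psi(\cG_n(g_0,A^2k))\bigr)\le A\,\delta_n(k).
\end{equation}
In particular,
\begin{equation}
\label{eq:scale2}
\delta_n(k)>0,\qquad
\delta_m\le\sqrt{n/m}\,\delta_n\ \ (m\le n),\qquad
\operatorname{diam}\psi(\cG)\le2\sqrt n\,\delta_n(1).
\end{equation}
A symmetric set contained in a ball is also contained in the ball of the same
radius about zero. So $\rad_n(1)\le\delta_n(1)$ when $\cG$ is symmetric.

\subsection{The main result}

\begin{theorem}[Minimax risk of label recovery]
\label{thm:main}
Let Assumption~\ref{ass:convex} hold, let $n\ge2$, and put
$J=\lceil\log_2n\rceil$. For every pipeline and target:
\begin{enumerate}[label=(\roman*)]
\item $\cR_n\ge c\,\delta_n$.
\item If $\cG$ is symmetric, then $\cR_n\le C\sum_{j=0}^J\delta_n(2^j)$. If in
addition $\B$ is a Hilbert space, then
$\cR_n^2\le C\sum_{j=0}^J\delta_n(2^j)^2$.
\item If $\B$ is a Hilbert space, then $\cR_n\le C\,\delta_n\log n$, whether or not
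$\cG$ is symmetric.
\end{enumerate}
\end{theorem}

The constants do not depend on the model, the dimension, the baseline, or any
propensity. When the terms $\delta_n(2^j)$ fall geometrically on both sides of
their peak, parts (i) and (ii) agree up to a constant.

\section{The Moment-Matching Estimator}
\label{sec:estimator}

In this section $\cG$ is symmetric.

\subsection{Weighted pseudo-labels}

\begin{definition}[Admissible pseudo-labels]
\label{def:admissible}
A pseudo-label $U=U(Z)$ is \emph{admissible with bias $b$} if the variable
$\zeta=w(S)\{U/\pi(S)-1\}$ satisfies
\[
|\zeta|\le2,\qquad \E_g[\zeta^2\mid S]\le8w,\qquad \E_g[\zeta\mid S]=w\,(g+b).
\]
\end{definition}

By Lemma~\ref{lem:kl}, the pseudo-label $U=\pi(1+\xi/w)$ is admissible with $b=0$.
Here $0/0=0$. In Example~\ref{ex:gates} this is the collapsed STR score with
outcome model $\pi$.

\subsection{The convex program}

A \emph{test function} is a measurable function $v$ of the context with
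$|v|\le1/2$. Its empirical moment is $M_v=\sum_{i=1}^nv(S_i)\zeta_i$.

\begin{definition}[Moment-matching estimator]
Given a finitely supported probability distribution $\rho$ on test functions, let
\begin{equation}
\label{eq:F}
\boxed{\;
F(g)=\sum_v\rho(v)\,e^{-9n\|v\|_w^2}\,\cosh\bigl(M_v-n\ip{v}{g}\bigr).\;}
\end{equation}
The estimator is $\psi(\widehat g)$, where $\widehat g\in\cG$ satisfies
$F(\widehat g)\le2\inf_{\cG}F$.
\end{definition}

The function $F$ is convex and depends on $g$ through finitely many moments. A
measurable choice of $\widehat g$ is the first qualifying member of a fixed
sequence in $\cG$ whose moments are dense.

The estimator has an integer tuning level $j_0\in\{0,\dots,J\}$. Put
\[
\Sigma(j_0)=\rad_n(2^{j_0})+\sum_{j=j_0+1}^J\delta_n(2^j).
\]
When $\B$ is a Hilbert space, we instead define $\Sigma(j_0)$ as the square root of
the sum of the squares of these terms.

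\begin{theorem}[Finite-sample guarantee]
\label{thm:estimator}
For each $j_0$ there is a distribution $\rho$, depending only on
$(\cG,\psi,w,\mu,n,j_0)$, with the following property. For every $g\in\cG$, every
admissible pseudo-label with bias $b$, and every $x>0$, with probability at least
$1-e^{-x}$,
\[
\|\psi(\widehat g)-\psi(g)\|\le
C\,\Sigma(j_0)\left\{1+\frac{x+n\|b\|_w^2}{2^{j_0}}\right\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:theory}. It uses only
Definition~\ref{def:admissible} and the bounds $0\le w\le1$. It therefore applies
when $w$ is replaced throughout by a working weight.

\subsection{Estimated propensities}

\begin{proposition}[STR pseudo-labels are admissible]
\label{prop:str}
In Example~\ref{ex:gates}, let $\check q$ and $\check g$ be fitted on independent
data, with $q/2\le\check q\le\min(1,2q)$ and $|\check g|\le1/2$. Put
$\check f=\pi(1+\check g)$ and
\[
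U=\check f+\frac{O}{\check q}
\left(\frac{\widetilde Y-\varepsilon_{01}}{\kappa}-\check f\right).
\]
Conditionally on the fits, $U$ is admissible for the working weight
$\check w=\check q\,w_*$, with bias $b=(q/\check q-1)(g-\check g)$. Replacing $w$ by
$\check w$ changes $\Sigma(j_0)$ by a factor of at most $\sqrt2$.
\end{proposition}

\begin{proof}
By \eqref{eq:gates}, $\zeta=\check w(U/\pi-1)=\xi+w_*(\check q-O)\check g$. Thus
$|\zeta|\le3/2$, and
\[
\E_g[\zeta\mid S]=w_*\{qg+(\check q-q)\check g\}=\check w(g+b),\qquad
\E_g[\zeta^2\mid S]\le3w+\tfrac12w_*(\check q+q)\le8\check w .
\]
The last claim follows from the scaling argument behind \eqref{eq:scale}.
\end{proof}

The known-pipeline bound is thus retained whenever the product of the two
nuisance errors satisfies $n\|b\|_w^2\le2^{j_0}$.

\section{Theory}
\label{sec:theory}

\subsection{Compression and averaging}

Let $\cG$ be symmetric. The target may depend on values of $g$ that $\|\cdot\|_w$
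does not see, so we work with the graph of $\psi$. Let $\cK$ be the norm closure of
$\{(u,\psi(u)):u\in\cG\}$ in $L^2(w\,d\mu)\times\B$.

The set $\cK$ is convex and hence weakly closed. Its first projection is bounded,
and its second is totally bounded. It is therefore compact and metrizable when the
first factor has the weak topology and the second has the norm topology. For
$A\ge1$, approximating in norm and rescaling gives
\begin{equation}
\label{eq:closure}
(u,y)\in\cK,\quad n\|u\|_w^2\le A^2k
\quad\Longrightarrow\quad
y/A\in\overline{\psi(\cG_n(0,k))}.
\end{equation}
For a test function $v$, write
\[
\Lambda_v(u)=\exp\bigl(n\ip{v}{u}-9n\|v\|_w^2\bigr).
\]

\begin{lemma}[Compression]
\label{lem:compress}
Let $(u,y)$ be a random element of $\cK$ such that
$\E\Lambda_v(u)\le\exp(2^{j_0})$ for every test function $v$. Then
$(\E\|y\|^2)^{1/2}\le100\,\Sigma(j_0)$.
\end{lemma}

\begin{proof}
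\emph{Step 1: A short description has a small conditional mean.}
Let $\bar u$ be the mean of $u$ on an event of probability $p>0$. It has a version
bounded by $1/2$, so $v=\bar u/18$ is a test function. Jensen's inequality gives
\[
p\,\exp\bigl(n\|\bar u\|_w^2/36\bigr)=p\,\Lambda_v(\bar u)\le\E\Lambda_v(u)
\le\exp(2^{j_0}).
\]
Apply this to each value of a finitely valued variable $V$ and average. With $H$
denoting entropy, we get
\begin{equation}
\label{eq:centroid}
n\,\E\bigl\|\E[u\mid V]\bigr\|_w^2\le36\{2^{j_0}+H(V)\}.
\end{equation}

\emph{Step 2: The recursion.}
For each $j$, fix $2^{2^j-1}$ closed balls of radius $2\delta_n(2^j)$ that cover
$\psi(\cG_n(0,2^j))$. Start from $(u_J,y_J)=(u,y)$. Given $(u_j,y_j)\in\cK$, let
$A_j$ be the least positive integer with $n\|u_j\|_w^2\le A_j^22^j$. If $j>j_0$,
then by \eqref{eq:closure} one of the level-$j$ centers $c_j$ satisfies
\begin{equation}
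\label{eq:quant}
\|y_j-A_jc_j\|\le2A_j\delta_n(2^j).
\end{equation}
Take the first such center, and set
\[
V_j=(A_j,c_j),\qquad (u_{j-1},y_{j-1})=\E[(u,y)\mid V_j].
\]
The new pair lies in $\cK$, because $\cK$ is closed and convex. For $j<J$, the
variable $V_j$ is a function of $V_{j+1}$. Hence $y_{j-1}=\E[y_j\mid V_j]$, and
$y_{j_0},\dots,y_J$ is a martingale.

\emph{Step 3: The scale factors stay bounded.}
We claim that $\E A_j^2\le625$ for $j_0\le j\le J$. At the top, $A_J=1$, since
$n\|u\|_w^2\le n/4$. A positive integer variable $A$ has
$H(A)\le1+\log\E A$, by comparison with the geometric law of the same mean. If the
claim holds at $j>j_0$, then
\[
H(V_j)\le2^j\log2+1+\log25 .
\]
Also $A_{j-1}^2\le2+2n\|u_{j-1}\|_w^2/2^{j-1}$. By \eqref{eq:centroid} and
$1\le2^{j_0}\le2^{j-1}$,
\[
\E A_{j-1}^2\le2+72\,(1+2\log2+1+\log25)<625 .
\]

\emph{Step 4: Summation.}
The vector $A_jc_j$ is a function of $V_j$. By \eqref{eq:quant} and conditional
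Jensen,
\[
(\E\|y_j-y_{j-1}\|^2)^{1/2}\le2(\E\|y_j-A_jc_j\|^2)^{1/2}\le100\,\delta_n(2^j).
\]
By \eqref{eq:closure}, $\|y_{j_0}\|\le A_{j_0}\rad_n(2^{j_0})$. The triangle
inequality finishes the proof for a general norm. In a Hilbert space the
martingale increments are orthogonal, so their squares add.
\end{proof}

\subsection{Existence of the test functions}

Write $\Lambda_\rho=\sum_v\rho(v)\Lambda_v$.

\begin{lemma}[Finitely many moments control the target]
\label{lem:tests}
There is a finitely supported $\rho$ such that every $u\in\cG$ with
$\Lambda_\rho(u)\le\exp(2^{j_0})$ satisfies $\|\psi(u)\|<101\,\Sigma(j_0)$.
\end{lemma}

\begin{proof}
Let $\cK'=\{(u,y)\in\cK:\|y\|\ge101\,\Sigma(j_0)\}$. If this set is empty, any
$\rho$ works. Otherwise the probability measures $\Pi$ on $\cK'$ form a compact
convex set. The expression $\int\Lambda_\rho\,d\Pi$ is affine in each argument and
continuous in $\Pi$. The minimax theorem \cite{fan1953} gives
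\[
\sup_\rho\ \min_{(u,y)\in\cK'}\Lambda_\rho(u)
=\min_\Pi\ \sup_v\int\Lambda_v\,d\Pi .
\]
Since $\Sigma(j_0)>0$, Lemma~\ref{lem:compress} shows that the right side exceeds
$\exp(2^{j_0})$. So some $\rho$ has $\Lambda_\rho>\exp(2^{j_0})$ throughout $\cK'$.
\end{proof}

\subsection{The upper bound for symmetric models}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Use the distribution $\rho$ of Lemma~\ref{lem:tests}. We have $|v\zeta|\le1$, and
$e^z\le1+z+z^2$ for $|z|\le1$. Hence
\[
\E_ge^{\pm M_v}\le\exp\bigl(\pm n\ip{v}{g+b}+8n\|v\|_w^2\bigr).
\]
Since $|\ip{v}{b}|\le\|v\|_w^2+\|b\|_w^2/4$, it follows that
$\E_gF(g)\le\exp(n\|b\|_w^2/4)$. By Markov's inequality, with probability at least
$1-e^{-x}$,
\begin{equation}
\label{eq:markov}
\log F(g)\le x+n\|b\|_w^2/4 .
\end{equation}

Let $u=(\widehat g-g)/2$, which lies in $\cG$. Apply the inequality
$e^{(z-z')/2}\le\cosh z+\cosh z'$ with $z=M_v-n\ip{v}{g}$ and
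$z'=M_v-n\ip{v}{\widehat g}$. This gives
\[
\Lambda_\rho(u)\le F(g)+F(\widehat g)\le3F(g).
\]
Put $A=\max\{1,\,2^{-j_0}\log(3F(g))\}$. The weights $\rho(v)e^{-9n\|v\|_w^2}$ sum
to at most one, so H\"older's inequality yields
\[
\Lambda_\rho(u/A)\le\Lambda_\rho(u)^{1/A}\le\exp(2^{j_0}).
\]
Lemma~\ref{lem:tests}, applied to $u/A\in\cG$, gives
$\|\psi(\widehat g)-\psi(g)\|\le202\,A\,\Sigma(j_0)$. Now use \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\zeta=\xi$ and $j_0=0$ in Theorem~\ref{thm:estimator}. Integrate the tail
bound, and use $\rad_n(1)\le\delta_n(1)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\epsilon<\delta_n(k)$. For some $g_0$, the set $\cG_n(g_0,k)$ contains
$N=2^{k-1}+1$ functions whose targets are more than $\epsilon$ apart. Replace each
such $g$ by $g_0+(g-g_0)/8$, and choose one uniformly at random. By \eqref{eq:kl},
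the mutual information between the choice and the sample is at most $k/32$.

If a test identified the choice with probability at least $0.9$, Fano's inequality
would make this information at least
\[
0.9\log N-0.33\ \ge\ 0.4\log N\ \ge\ 0.2\,k\log2\ >\ k/32 .
\]
So every estimator errs by at least $\epsilon/16$ with probability at least $0.1$.
\end{proof}

\begin{remark}[Fixed contexts and unknown gates]
\label{rem:fixed}
Parts (i) and (ii), and Theorem~\ref{thm:estimator}, hold with the same proofs when
the contexts are fixed and $\mu$ is their empirical law. In
Example~\ref{ex:gates} one may then add the indicator $O$ to the context, which
makes the weight $Ow_*$. The estimator uses no propensities and no feature
distribution. The bounds then describe the minimax risk conditional on the
contexts and on which labels arrived.
\end{remark}

\begin{remark}[Linear inverse problems]
Parts (i) and (ii) also hold for the Gaussian white noise experiment
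$Y=\mathsf Tg+n^{-1/2}\dot W$. Here $\mathsf T$ is any linear map into a separable
Hilbert space with $\|\mathsf Tg\|\le1/2$ on $\cG$. Set
$\|g\|_w=\|\mathsf Tg\|$, let $v$ range over that space, and use
$M_v=n\langle v,Y\rangle$. The divergence bound and the exponential moment bound
used above hold for these Gaussian variables, and the rest is unchanged.
\end{remark}

\subsection{The logarithm is necessary}

For symmetric models, Theorem~\ref{thm:main} bounds $\cR_n/\delta_n$ by $C\log n$ in
general and by $C\sqrt{\log n}$ for Hilbert norms. Both orders occur.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $p\in\{1,2\}$ and $n=2^L-1$ with $L\ge2$. There is a symmetric problem with a
weighted $\ell_p$ loss for which $\delta_n\le C$ and $\cR_n\ge cL^{1/p}$.
\end{proposition}

\begin{proof}
Take $n$ equally likely contexts, $\pi=1/2$, and clean labels, so that $w=1$. Let
$\cG=[-1/2,1/2]^n$ and $\psi(g)=g$. Split the contexts into groups
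$j=0,\dots,L-1$ of sizes $2^j$, and put
\[
\|g\|^p=\sum_j2^{-j}\sum_{s\text{ in group }j}|g(s)|^p .
\]
Draw the values $g(s)=\pm1/2$ independently and uniformly. Each context is absent
from the sample with probability at least $1/4$. Hence $\cR_n\ge cL^{1/p}$.

The set $\cG_n(g_0,k)$ lies in the Euclidean ball of radius $\sqrt k$ about $g_0$. A
vector of Euclidean length $r$ supported on group $j$ has norm at most $2^{-j/2}r$.
Let $2^m\le k<2^{m+1}$. On groups $j\ge m-3$, approximate $g$ by $g_0$. The error is
at most $\sum_{j\ge m-3}\sqrt{k/2^j}\le C$.

On each group $j\le m-4$, use a Euclidean net of radius $2^{j-m}\sqrt k$ with at
most $(3\cdot2^{m-j})^{2^j}$ points. These groups add an error of at most
$\sum_j\sqrt2\cdot2^{(j-m)/2}\le C$. They are present only if $m\ge4$, and then the
binary logarithm of the number of centers is at most
\[
\sum_{l\ge4}2^{m-l}(l+2)=\tfrac78\,2^m\le k-1 .
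\]
So $\delta_n(k)\le C$ for every $k$.
\end{proof}

\section{General Convex Models and Downstream Decisions}
\label{sec:general}

\subsection{The rate--distortion floor}

We now drop symmetry, binary labels, and the known pipeline. Let $\Theta$ be a
convex subset of a vector space. Let $\theta\mapsto P_\theta$ be an affine map into
a dominated family of laws for one observation $Z$.

Let $\cA$ be a compact metric space of actions. The loss $\ell(\theta,a)$ is affine
in $\theta$ and continuous in $a$. The regret
\[
L(\theta,a)=\ell(\theta,a)-\min_{a'\in\cA}\ell(\theta,a')
\]
is assumed to be at most $D$. Let $\Reg_n$ be the minimax expected regret of
randomized rules based on $n$ independent observations.

\begin{example}[Classification with an uncertain pipeline]
Let contexts and reports take finitely many values, and let $\theta$ be the joint
law of $(S,Y^*,R)$ with a fixed distribution of ages. Bounds on the total variation
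drift between cohorts are convex constraints. So are upper and lower bounds on
$\Prob(R=r\mid S,Y^*)$. The expected cost of a decision rule on the newest cohort is
affine in $\theta$. Thus the setting includes agnostic learning over any class of
rules, with an unknown feature law and unknown outcome-dependent reporting within
sensitivity bounds.
\end{example}

\begin{definition}[Rate--distortion floor]
For a finitely supported prior $\Pi$ on $\Theta$, let $\cI(\Pi)=I(\theta;Z)$ be the
mutual information carried by \emph{one} observation. Define
\[
\Sh_n=\sup_\Pi\ \inf\bigl\{\E L(\theta,a):\ I(\theta;a)\le n\,\cI(\Pi)\bigr\},
\]
where the infimum is over Markov kernels from $\theta\sim\Pi$ to an action $a$. Put
$B=\sup_\Pi\cI(\Pi)$.
\end{definition}

\begin{theorem}[The floor is attainable]
\label{thm:shannon}
For all integers $n,K\ge1$,
\[
\boxed{\;\Sh_n\le\Reg_n
\qquad\text{and}\qquad
\Reg_{4Kn}\le K\,\Sh_n+2^{1-K}D\sqrt{nB}.\;}
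\]
\end{theorem}

Taking $K$ of order $\log(n(B+2))$ makes the last term at most $D/n$. The constant
$B$ is at most the number of bits in one record, so the record length enters only
through its logarithm.

\begin{proof}
Any rule based on $Z^n=(Z_1,\dots,Z_n)$ satisfies
$I(\theta;a)\le I(\theta;Z^n)\le n\cI(\Pi)$. This proves the first inequality.

For the second, assume $B<\infty$. We use the statistical minimax theorem
\cite{lecam1986,strasser1985}: for a dominated experiment, a compact metric action
space, and a bounded loss continuous in the action, the minimax risk is the
supremum of the Bayes risks over finitely supported priors. Fix such a prior $\Pi$,
and fix $\sigma>\Sh_n$.

\emph{Step 1: Finitely many actions.}
Let $\Theta_0$ be the convex hull of the support of $\Pi$. The functions
$\ell(\theta,\cdot)$, $\theta\in\Theta_0$, are equicontinuous. Rounding an action
does not increase mutual information. So there is a finite set
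$\cA_0\subseteq\cA$ such that every finitely supported prior $\Pi'$ on $\Theta_0$ has
a kernel into $\cA_0$ with
\begin{equation}
\label{eq:kernel}
I(\theta;a)\le n\,\cI(\Pi'),\qquad \E L(\theta,a)\le\sigma .
\end{equation}

\emph{Step 2: The induction.}
Draw $\theta\sim\Pi$, and then draw $Z_1,Z_2,\dots$ independently from $P_\theta$. We
construct random actions $a_j\in\cA_0$ and deterministic times $t_j\le4n(j-1)$ such
that:
\begin{enumerate}[label=(\alph*)]
\item given $\theta$, the observations after time $t_j$ are independent of
$(a_j,Z^{t_j})$;
\item $I(\theta;a_j\mid Z^{t_j})\le4^{1-j}nB$;
\item $\E L(\theta,a_j)\le j\sigma$.
\end{enumerate}
These actions may depend on $\theta$, and (b) says that the dependence shrinks. For
$j=1$, take $t_1=0$ and apply \eqref{eq:kernel} to $\Pi$.

Suppose that $a_j$ and $t_j$ have been constructed. By the chain rule, (a), and data
processing,
\[
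\sum_{t=t_j}^{t_j+4n-1}I(a_j;Z_{t+1}\mid Z^t)\le I(a_j;\theta\mid Z^{t_j})
\le4^{1-j}nB .
\]
Choose $t=t_{j+1}$ in this range with
\begin{equation}
\label{eq:quiet}
I(a_j;Z_{t+1}\mid Z^t)\le4^{-j}B .
\end{equation}

\emph{Step 3: Averaging.}
Put $\bar\theta=\E[\theta\mid a_j,Z^t]\in\Theta_0$. By (a) and affinity, the law of
$Z_{t+1}$ given $(a_j,Z^t)$ is $P_{\bar\theta}$. Given $Z^t=z$, the point
$\bar\theta$ is a function of $a_j$. Its conditional law $\Pi_z$ is therefore a
finitely supported prior on $\Theta_0$, and
\[
\cI(\Pi_z)=I(a_j;Z_{t+1}\mid Z^t=z).
\]

\emph{Step 4: Compression.}
Apply \eqref{eq:kernel} to $\Pi_z$. This gives a stochastic matrix that draws
$a_{j+1}$ from $a_j$ and satisfies
\[
I(a_j;a_{j+1}\mid Z^t=z)\le n\,\cI(\Pi_z),\qquad
\E[L(\bar\theta,a_{j+1})\mid Z^t=z]\le\sigma .
\]
Both constraints are continuous in the matrix and measurable in $z$, and the
matrices form a compact set. So the matrix can be selected measurably in $z$. Draw
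$a_{j+1}$ with fresh randomness. Property (a) holds by construction. Data processing
and \eqref{eq:quiet} give
\[
I(\theta;a_{j+1}\mid Z^t)\le I(a_j;a_{j+1}\mid Z^t)\le4^{-j}nB,
\]
which is (b). Given $(a_j,Z^t)$, the action $a_{j+1}$ is independent of $\theta$.
Since $\ell$ is affine,
\[
\E\ell(\theta,a_{j+1})=\E\ell(\bar\theta,a_{j+1})
\le\E\min_a\ell(\bar\theta,a)+\sigma
\le\E\ell(\bar\theta,a_j)+\sigma=\E\ell(\theta,a_j)+\sigma .
\]
This proves (c).

\emph{Step 5: A rule that uses only the data.}
Draw $\widehat a$ from the conditional law of $a_K$ given $Z^{t_K}$. The divergence
of the law of $(\theta,Z^{t_K},a_K)$ from that of $(\theta,Z^{t_K},\widehat a)$ is
$I(\theta;a_K\mid Z^{t_K})$. By (b), (c), and Pinsker's inequality,
\[
\E L(\theta,\widehat a)\le K\sigma+2^{1-K}D\sqrt{nB}.
\]
The rule uses at most $4Kn$ observations. Let $\sigma\downarrow\Sh_n$, and take the
supremum over $\Pi$.
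\end{proof}

\subsection{The entropy formula without symmetry}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $\Theta=\cG$, $\cA=\overline{\psi(\cG)}$, and
$\ell(g,a)=\|a\|^2-2\langle a,\psi(g)\rangle$. The regret is $\|a-\psi(g)\|^2$, so
$\cR_n^2\le\Reg_n$. By \eqref{eq:scale2} we may take $D=4n\delta_n^2$. Comparison
with the baseline law $P_0$ gives
\[
B\le\sup_g\KL(P_g\,\|\,P_0)\le\sup_g\|g\|_w^2\le1/4 .
\]

We claim that $\Sh_m\le440\,\delta_m^2$ for every $m$. Fix a prior $\Pi$ with mean
$\bar g$, and let $z=m\cI(\Pi)$. By \eqref{eq:kl}, $m\E\|g-\bar g\|_w^2\le6z$. Given
$k$, let $A$ be the least positive integer with $m\|g-\bar g\|_w^2\le A^2k$. Then
$\E A^2\le2+12z/k$.

If $z<9$, take $k=1$ and the constant action $\psi(\bar g)$. By \eqref{eq:scale} its
error is at most $2A\delta_m$. Its expected regret is thus at most $440\,\delta_m^2$.

If $z\ge9$, take $k=\lfloor z\rfloor$, so that $\E A^2\le26$. By \eqref{eq:scale},
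for each value of $A$ there are $2^{k-1}$ centers, one of which is within
$2A\delta_m$ of $\psi(g)$. Let $V$ record $A$ and that center. Then
\[
H(V)\le k\log2+1+\tfrac12\log26\le z .
\]
The action $\E[\psi(g)\mid V]$ therefore meets the information constraint. Its
expected regret is at most $4\delta_m^2\,\E A^2\le104\,\delta_m^2$. This proves the
claim.

Let $K=\lceil2\log_2n\rceil$ and $m=\lfloor n/(4K)\rfloor$. If $m=0$, then
$\cR_n^2\le D\le16K\delta_n^2$. Otherwise $n/m\le8K$, and
Theorem~\ref{thm:shannon} and \eqref{eq:scale2} give
\[
\cR_n^2\le440\,K\delta_m^2+4\delta_n^2\le CK^2\delta_n^2 .\qedhere
\]
\end{proof}

\subsection{Exchanging one impairment for another}

\begin{corollary}[Only the weight matters]
\label{cor:exchange}
In the model of Section~\ref{sec:model}, consider two pipelines whose weights
satisfy $w^{(2)}\le\gamma w^{(1)}$ for some $\gamma>0$. Put
$m=\lceil12\gamma n\rceil$. For every loss as in Theorem~\ref{thm:shannon} and every
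$K\ge1$,
\[
\Reg^{(1)}_{4Km}\le K\,\Reg^{(2)}_n+2^{-K}D\sqrt m .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:kl}, $m\cI^{(1)}(\Pi)\ge n\cI^{(2)}(\Pi)$ for every prior. So
$\Sh^{(1)}_m\le\Sh^{(2)}_n\le\Reg^{(2)}_n$. Apply Theorem~\ref{thm:shannon} with
$B\le1/4$.
\end{proof}

For the three-gate pipeline, authorization, reporting, delay, and corruption thus
affect every such downstream task only through the product $e_0r_0p_0w_*$, up to
logarithms. This extends the multiplicative principle proposed in \cite{dhama2026}
from the average fraud rate to all these tasks, with the corruption factor
corrected as in \eqref{eq:gates}.

\section{Drift and the Optimal Training Delay}
\label{sec:drift}

\subsection{Reduction to a static problem}

Write $S=(X,T)$, where $T\in[0,1]$ is the age of the transaction. Let $\cH$ be a
convex class of functions of $x$ with values in $[-1/2,1/2]$. Let $\omega$ be
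continuous, nondecreasing, and subadditive, with $\omega(0)=0$. Consider the model
\[
\cG=\bigl\{g:\ |g|\le\tfrac12,\ \ g(\cdot,0)\in\cH,\ \
|g(x,t)-g(x,t')|\le\omega(|t-t'|)\ \text{for all }x,t,t'\bigr\}.
\]
The target depends only on the current function $h=g(\cdot,0)$, and we write it as
$\psi(h)$.

\begin{definition}[Surviving information]
\[
\cE(h)=\E\Bigl[w(X,T)\,\bigl(|h(X)|-\omega(T)\bigr)_+^2\Bigr].
\]
\end{definition}

A present-day difference $h(x)$ is sure to show only in cohorts too young for drift
to have erased it. Each of those cohorts counts in proportion to its information
weight.

\begin{theorem}[Minimax risk under drift]
\label{thm:drift}
Let
\[
\widetilde\delta_n(k)=\sup_{h_0\in\cH}
\ent_k\bigl(\{\psi(h):h\in\cH,\ n\cE(h-h_0)\le k\}\bigr).
\]
Then $\widetilde\delta_n(k)\le\delta_n(k)\le2\widetilde\delta_n(k)$, so
Theorem~\ref{thm:main} holds with $\widetilde\delta_n(k)$ in place of $\delta_n(k)$.
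If $\cH$ is symmetric, then so is $\cG$, and
$\rad_n(k)=\sup\{\|\psi(h)\|:h\in\cH,\ n\cE(h)\le k\}$.
\end{theorem}

\begin{proof}
Given $h,h_0\in\cH$, put $g_0(x,t)=h_0(x)$ and
\[
g(x,t)=h_0(x)+\operatorname{sign}\{h(x)-h_0(x)\}\,
\bigl(|h(x)-h_0(x)|-\omega(t)\bigr)_+ .
\]
Both functions lie in $\cG$, by subadditivity, and $\|g-g_0\|_w^2=\cE(h-h_0)$. This
gives the first inequality.

Conversely, let $g\in\cG_n(g_0,k)$, and let $h$ and $h_0$ be the current values of
$g$ and $g_0$. Then $|g-g_0|\ge(|h-h_0|-2\omega)_+$. So the midpoint
$h'=(h+h_0)/2$ satisfies $n\cE(h'-h_0)\le k$, and $\psi(h)=2\psi(h')-\psi(h_0)$. This
gives the second inequality. For the radius, use the construction above with
$h_0=0$, together with the bound $|g|\ge(|h|-\omega)_+$.
\end{proof}

In the rest of this section $T$ is uniform on $[0,1]$ and independent of $X$. The
next two corollaries evaluate the formula in simple cases, where it is sharp up to
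constants.

\subsection{The current fraud rate with heterogeneous delay}

\begin{corollary}[Heterogeneity penalty under drift]
\label{cor:rate}
Let $\cH$ contain all measurable functions bounded by $1/2$, and let
$\psi(h)=\E h(X)$. Suppose that $w(x,t)=\lambda(x)t^a$ and $\omega(t)=t^\beta$, with
$a\ge0$ and $0<\beta\le1$. Put $p=2+(a+1)/\beta$, and assume that
$\Gamma=\E[\lambda(X)^{-1/(p-1)}]$ is finite. Then, for all large $n$,
\[
\cR_n\asymp n^{-1/p}\,\Gamma^{(p-1)/p},
\]
with constants depending only on $a$ and $\beta$.
\end{corollary}

\begin{proof}
If $g\in\cG_n(g_0,k)$, then $(g-g_0)/(2\sqrt k)\in\cG_n(0,1)$. The target is scalar,
so $\delta_n(k)\le2^{2-k}\sqrt k\,\rad_n(1)$. Theorem~\ref{thm:main} now gives
$\cR_n\asymp\rad_n(1)$, which is the Donoho--Liu modulus.

Integrating over age gives $\cE(h)=c_0\E[\lambda|h|^p]$, with $c_0$ depending only on
$a$ and $\beta$. By H\"older's inequality,
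$\rad_n(1)\le(c_0n)^{-1/p}\Gamma^{(p-1)/p}$. The function
$h=\min\{1/2,\,(c_0n\Gamma)^{-1/p}\lambda^{-1/(p-1)}\}$ has $n\cE(h)\le1$. By
monotone convergence, the ratio of $\E h$ to this upper bound tends to one.
\end{proof}

Exponential maturity and linearly growing squared drift, as in \cite{dhama2026},
correspond at small ages to $a=1$ and $\beta=1/2$. The rate is then $n^{-1/6}$. The
Jensen penalty $\E[1/\lambda]$ of the stationary problem is replaced by the milder
moment $\E[\lambda^{-1/5}]$.

\subsection{The cost of waiting}

A training delay $\Delta$ discards all reports of age below $\Delta$, which sets
their weight to zero. Let $\cR_n(\Delta)$ be the resulting minimax error.

\begin{corollary}[Optimal training delay]
\label{cor:delay}
Let $\psi(h)=h$, with the $L^2(P_X)$ norm. Let $\cH$ be symmetric, and suppose that
for some $\alpha,c_1>0$, some $c_2\ge1$, and all $k$,
\[
c_1k^{-\alpha}\le\ent_k(\cH;L^2),\qquad \ent_k(\cH;L^\infty)\le c_2k^{-\alpha}.
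\]
Let $w=w(t)$ be any nondecreasing function of age. Define
\[
N_\Delta(r)=n\int_\Delta^1w(t)\,\1\{\omega(t)\le r\}\,dt,\qquad
r_\Delta=1\wedge\inf\{r>0:\ r^{2+1/\alpha}N_\Delta(r)\ge1\}.
\]
Then, for $0\le\Delta\le1/2$,
\[
\boxed{\;\cR_n(\Delta)\asymp r_\Delta\asymp1\wedge\{r_0+\omega(\Delta)\},\;}
\]
with constants depending only on $\alpha$, $c_1$, and $c_2$.
\end{corollary}

\begin{proof}
\emph{Upper bound.}
If $r_\Delta=1$ there is nothing to prove. Otherwise take $r\in(r_\Delta,1]$. Then
$r^{-1/\alpha}\le n$, so we can choose $j_0\le J$ with
$r^{-1/\alpha}\le2^{j_0}<2r^{-1/\alpha}$. Since
$n\cE(h)\ge N_\Delta(r)\,\E(|h|-r)_+^2$,
\[
\rad_n(2^{j_0})\le r+\sqrt{2^{j_0}/N_\Delta(r)}\le3r .
\]
Also $\delta_n(2^j)\le c_22^{-j\alpha}$. Hence $\Sigma(j_0)\lesssim r$, and
Theorem~\ref{thm:estimator} applies.

\emph{Lower bound.}
Take $r<r_\Delta$ and $k=\lceil(4c_2/r)^{1/\alpha}\rceil$. Cover $\cH$ by $2^{k-1}$
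subsets of $L^\infty$ diameter at most $r$. Within each subset,
$n\cE(h-h_0)\le r^2N_\Delta(r)\le k$. So each subset has $\ent_k$ at most
$\widetilde\delta_n(k)$ in $L^2$. It follows that
\[
\widetilde\delta_n(k)\ge\ent_{2k-1}(\cH;L^2)\ge c_1(2k)^{-\alpha}\gtrsim r .
\]
Now apply Theorem~\ref{thm:main}(i).

\emph{Dependence on $\Delta$.}
We have $N_\Delta\le N_0$, and $N_\Delta(r)=0$ for $r<\omega(\Delta)$. So
$r_\Delta\ge1\wedge\max\{r_0,\omega(\Delta)\}$.

For the converse, write $\{t:\omega(t)\le r\}=[0,\tau]$. By subadditivity,
$\omega\le r+\omega(\Delta)$ on the interval $[\Delta,1\wedge(\tau+\Delta)]$. Since
$w$ is nondecreasing and $\Delta\le1/2$, the integral of $w$ over this interval is at
least half its integral over $[0,\tau]$. Thus
$N_\Delta(r+\omega(\Delta))\ge N_0(r)/2$, which gives
$r_\Delta\le2r_0+\omega(\Delta)$.
\end{proof}

\begin{example}[Smooth fraud function and exponential maturity]
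A H\"older ball of smoothness $s$ on $[0,1]^d$, with uniform features, has
$\alpha=s/d$. Take $w(t)=w_\infty(1-e^{-\lambda t})$ and $\omega(t)=\sqrt{\nu t}$. For
large $n$,
\[
r_0\asymp\left(\frac{\nu^2}{n\,w_\infty\lambda}\right)^{s/(6s+d)} .
\]
A delay leaves this rate unchanged if and only if $\Delta=O(r_0^2/\nu)$.
\end{example}

\begin{remark}[Operational interpretation]
Discarding data cannot lower the minimax risk, so zero delay is always optimal.
Waiting can look useful because an unbiased pseudo-label has variance of order
$\pi^2/w$, which is very large in a young cohort. The estimator \eqref{eq:F}
multiplies each pseudo-label by $w$, so those cohorts add little noise.
Corollary~\ref{cor:delay} gives the cost of any delay imposed for other reasons.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Scope of the results}

\begin{itemize}
\item The results are statistical. The program \eqref{eq:F} is convex, but its test
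functions come from a minimax argument. We give no efficient way to find them.
\item The model, including its drift bound, is given. We do not treat adaptation to
an unknown amount of drift.
\item The entropy formula needs fraud probabilities within a fixed factor of a
baseline. Theorem~\ref{thm:shannon} does not.
\item For models that are not symmetric, the worst ratio $\cR_n/\delta_n$ under
Hilbert loss lies between the orders $\sqrt{\log n}$ and $\log n$. We have not closed
this gap.
\end{itemize}

\subsection{Why convexity is needed}

Take $\pi=1/2$ and contexts $0,1,\dots,N$. Context $0$ has probability $1/2$ and is
always declined. The others are equally likely and have clean labels. Let $\cG$
consist of the zero function and all $g$ with $g(0)=1/2$ and $g(s)=\pm1/2$ for
$s\ge1$. Let $\psi(g)=g(0)$.

The target takes two values, and functions with different values are at squared
distance $1/8$ in $\|\cdot\|_w$. So $\delta_n=0$ for $n>8$. If $N\ge n^2$, however,
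then with probability at least $7/8$ no labeled context occurs twice. On that event,
independent uniform signs produce the same law of the data as $g=0$. Hence
$\cR_n\ge c$, and the formula fails for this nonconvex model.

\subsection{Future work}

\paragraph{Closed-loop authorization.}
We treat the pipeline as fixed while data are collected. A network can also approve
transactions in order to learn from them. The first inequality of
Theorem~\ref{thm:shannon} then needs a replacement, because later observations can
be made more informative than the first.

\paragraph{Computation.}
It would be useful to know for which models, beyond those treated in
\cite{jn2018,jn2020}, near-optimal test functions can be found in polynomial time.

\section{Conclusion}
\label{sec:conclusion}

In a convex fraud model, the information floor set by drift, delay, censoring, and
corruption can be reached up to logarithmic factors. The pipeline enters through one
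weight function, and the model enters through the local entropy of its targets. For
symmetric models, a convex fit to weighted pseudo-labels attains the bound in any
norm, and it does not need to wait for labels to mature.

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$S=(X,T)$, $R$, $Z$ & Context (features and age), report, observation\\
$\pi$, $g$, $\cG$ & Baseline fraud probability, relative deviation, model\\
$\xi$, $w$ & Score and information weight of the pipeline\\
$\psi$, $\cR_n$ & Target and minimax root mean squared error\\
$\delta_n(k)$, $\rad_n(k)$ & Recovery profile and local radius of the target\\
$U$, $\zeta$, $b$ & Pseudo-label, its weighted form, its bias\\
$v$, $\rho$, $F$ & Test function, distribution on test functions, fitting criterion\\
$\Reg_n$, $\Sh_n$ & Minimax regret and rate--distortion floor\\
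$\omega$, $\cE$, $\Delta$ & Drift modulus, surviving information, training delay\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\small

\bibitem{asadi2018} A.~Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information
and tightening generalization bounds. \emph{NeurIPS}, 2018.

\bibitem{barvelong1997} R.~Barve and P.~Long. On the complexity of learning from
drifting distributions. \emph{Information and Computation}, 138, 1997.

\bibitem{birge1983} L.~Birg\'e. Approximation dans les espaces m\'etriques et
th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.

\bibitem{chapelle2014} O.~Chapelle. Modeling delayed feedback in display
advertising. \emph{KDD}, 2014.

\bibitem{chen2024} F.~Chen, D.~Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu.
Assouad, Fano, and Le~Cam with interaction: a unifying lower bound framework and
characterization for bandit learnability. \emph{NeurIPS}, 2024.

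\bibitem{chernozhukov2018} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo,
C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment
and structural parameters. \emph{Econometrics Journal}, 21, 2018.

\bibitem{dhama2026} G.~Dhama. Causal label recovery in payment networks. arXiv
preprint, May 2026.

\bibitem{dong2018} S.~Dong and B.~Van~Roy. An information-theoretic analysis for
Thompson sampling with many actions. \emph{NeurIPS}, 2018.

\bibitem{donoholiu1991} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II.
\emph{Annals of Statistics}, 19, 1991.

\bibitem{fan1953} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39,
1953.

\bibitem{gaikwad2026} M.~Gaikwad. Delay complexity dimension: learning with delayed
and censored labels. arXiv:2610.18935, 2026.

\bibitem{gu2026} Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in
black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

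\bibitem{jn2009} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex
programming. \emph{Annals of Statistics}, 37, 2009.

\bibitem{jn2018} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery
from indirect observations. \emph{Mathematical Statistics and Learning}, 1, 2018.

\bibitem{jn2020} A.~Juditsky and A.~Nemirovski. On polyhedral estimation of signals
via indirect observations. \emph{Electronic Journal of Statistics}, 14, 2020.

\bibitem{lecam1973} L.~Le~Cam. Convergence of estimates under dimensionality
restrictions. \emph{Annals of Statistics}, 1, 1973.

\bibitem{lecam1986} L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision
Theory}. Springer, 1986.

\bibitem{mazzetto2023} A.~Mazzetto and E.~Upfal. An adaptive algorithm for learning
with unknown distribution drift. \emph{NeurIPS}, 2023.

\bibitem{natarajan2013} N.~Natarajan, I.~Dhillon, P.~Ravikumar, and A.~Tewari.
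Learning with noisy labels. \emph{NeurIPS}, 2013.

\bibitem{neykov2023} M.~Neykov. On the minimax rate of the Gaussian sequence model
under bounded convex constraints. \emph{IEEE Trans. Information Theory}, 69, 2023.

\bibitem{pathak2024} R.~Pathak, M.~Wainwright, and L.~Xiao. Noisy recovery from
random linear observations: sharp minimax rates under elliptical constraints.
\emph{Annals of Statistics}, 52, 2024.

\bibitem{polyanskiywu2025} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From
Coding to Learning}. Cambridge University Press, 2025.

\bibitem{raghavendratan2012} P.~Raghavendra and N.~Tan. Approximating CSPs with
global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{robins1994} J.~Robins, A.~Rotnitzky, and L.~Zhao. Estimation of regression
coefficients when some regressors are not always observed. \emph{J. Amer. Statist.
Assoc.}, 89, 1994.

\bibitem{russovanroy2016} D.~Russo and B.~Van~Roy. An information-theoretic analysis
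of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{russozou2016} D.~Russo and J.~Zou. Controlling bias in adaptive data
analysis using information theory. \emph{AISTATS}, 2016.

\bibitem{strasser1985} H.~Strasser. \emph{Mathematical Theory of Statistics}.
De~Gruyter, 1985.

\bibitem{yangbarron1999} Y.~Yang and A.~Barron. Information-theoretic determination
of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

\bibitem{yin2026} A.~O.~Yin, K.~Amoaba, Z.~Salifu, Y.~Ihlamur, F.~Alican, and
B.~Griffin. Drift or immaturity? Correcting for maturity matters; learning a young
cohort's own speed rarely helps. arXiv:2611.34991, 2026.

\end{thebibliography}

\end{document}
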